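# The Price of Second-Moment Geometry in Dynamic Networks: Tree Indices, Optimal Rates, and a Cheapest Alternative

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiscale Euclidean Network Trajectories of Ezoe and Hisano describe a dynamic network through identifiable second-moment operators. We determine how much data this geometry requires, model by model. Each regular model has two indices $r$ and $q\in\{r,r+1\}$, defined through time-labelled trees. With $n$ nodes, $T$ snapshots and order $m$ edges per snapshot, the local minimax squared error at every model with finite indices has order
$$
\min\Big\{1,\ \frac1{m\delta^{2r}}+\frac1{n\delta^{2q}}\Big\},\qquad \delta=\min\{1,mT/n\}.
$$
This holds for all $n$, $T$ and densities, without temporal smoothness, and is attained in polynomial time. Such geometries are recoverable even when almost every node is isolated in every snapshot. With infinite indices, recovery in that regime is impossible. We compute the generic indices for every dimension and horizon. The second term is the price of second moments: under a non-degeneracy condition, no normalization of the latent positions removes it. We construct a Euclidean geometry that is bi-Lipschitz equivalent to trace variation, avoids this price, and is optimal among all such geometries in sparse networks. We also obtain the corresponding limits for node attribution and change point localization.

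## 1 Introduction

Euclidean trajectories summarize a sequence of networks as a curve indexed by time [1, 2]. Ezoe and Hisano [1] observed that the $\mathrm{GL}(d)$ ambiguity of multilayer latent position models [3, 4] distorts such curves. They removed the distortion by making the shared anchor isotropic. In their framework, MENT, the estimands are second-moment operators, and node embeddings serve only to estimate them. This raises two questions. How much data do the operators themselves need? And does this particular geometry cost more than others?

Spectral methods cannot answer the first question, because they estimate the nodes first. The theory in [1] treats dense networks with $T=O((\log n)^{1/3})$. Bias-corrected embeddings allow sparse snapshots and long horizons [5, 6]. However, consistent node recovery requires the total degree over all snapshots to diverge, and efficient recovery may require more [7].

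A second line of work estimates parameters from subgraph counts. Bickel, Chen and Levina [8] used trees to fit block models with informative degrees. The graph pencil method [9] and the method of [10] turn counts into low-rank parameters by linear algebra. Abbe, Li and Sly [11] learn graphons at bounded degree above a Kesten–Stigum condition, and Grebík and Rocha [12] characterize when two graphons share all tree densities. These results concern a single network. They do not give optimal rates at vanishing degree or allow unboundedly many unrelated snapshots.

We answer both questions using two indices. The *reach index* $r$ is the size of the rooted trees needed to detect every latent direction. The *metric index* $q$ is the size needed when the root may have only one child. Trees with $2r+1$ edges reveal the dynamics up to $\mathrm{GL}(d)$, while trees with $2q$ edges reveal the anchor second moment. We show that neither size can be reduced at any model. For bounded $T$, recovery is therefore possible exactly when the number of edges exceeds $n^{(r+q)/(r+q+1)}$ by a diverging factor.

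For large $T$, most time labellings of a tree are never observed, so counts must be pooled. Our estimator learns the pooling weights recursively, using the trajectory found from small trees to weight larger ones. Its algebraic step follows realization methods for linear systems and hidden Markov models [13, 14], and its denoising step uses Grothendieck's inequality as in [15]. The lower bounds use a thinning argument in the spirit of information percolation [16].

We make three contributions. First, we determine the local minimax rate at every model of finite index, and show that finite index is necessary for recovery at vanishing total degree. Second, we compute the generic indices by counting trees. Third, we isolate the cost of second moments and construct a Euclidean geometry that avoids it. To our knowledge, no earlier result recovers this geometry at vanishing total degree.

## 2 Recoverable Second-Moment Geometry

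### 2.1 Setup and generative model

Let $\mathcal T=\{1,\dots,T\}$ with $T\ge2$, and write $\operatorname{avg}$ for a uniform average. A model $\theta=(\chi,B_1,\dots,B_T)$ consists of a bounded anchor random vector $\chi\in\mathbb R^d$ and symmetric matrices $B_t$, with $x^\top B_ty\in[0,1]$ on the support of $\chi$. The dynamic position is $\phi(t)=B_t\chi$. Given independent copies $X_1,\dots,X_n$ of $\chi$, we observe independent edges
$$
A_{ij}(t)\sim\mathrm{Bernoulli}(\rho\,X_i^\top B_tX_j),\qquad i<j,\ t\in\mathcal T .
$$
The density $\rho\in(0,1]$ is known and fixes the unit of length. The model of [1] has $\rho=1$. Put
$$
m=n^2\rho,\qquad D=nT\rho,\qquad \delta=\min\{1,D\}.
$$
Thus $m$ is the order of the number of edges per snapshot, and $D$ is the order of a node's total degree.

The change of coordinates $(\chi,B_t)\mapsto(G\chi,G^{-\top}B_tG^{-1})$ preserves the law of the data. Unless stated otherwise, we impose anchor isotropy, $\mathbb E[\chi\chi^\top]=I$. Then $\|B_t\|_F\le1$, and the estimands of [1] become
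$$
\begin{gathered}
M(t,s)=\mathbb E[(\phi(t)-\phi(s))(\phi(t)-\phi(s))^\top]=(B_t-B_s)^2,\\
d_{\rm tr}(t,s)=\|B_t-B_s\|_F,\qquad d_k(t,s)=\|(B_t-B_s)u_k\|.
\end{gathered}
$$
Here $u_k$ is the $k$th eigenvector of the average $\mathcal M$ of $M(t,s)$ over a chosen collection of time pairs. Trajectories are obtained from these distances by classical multidimensional scaling (CMDS).

**Assumption 2.1 (Regularity).** For some $\beta,\kappa>0$, we have $\|\chi\|\le\beta$, $\kappa\le x^\top B_ty\le1-\kappa$ on the support of $\chi$, and $\operatorname{avg}_tB_t^2\succeq\kappa I$.

The last condition excludes redundant coordinates. Individual matrices $B_t$ may be singular, and no relation between consecutive times is assumed.

### 2.2 Tree indices

A *timed tree* $\tau$ is a finite tree whose edges carry labels in $\mathcal T$. We write $|\tau|$ for its number of edges. Its *density* is $\mathbb E\prod_{\{a,b\}}\chi_a^\top B_{t_{ab}}\chi_b$, where the product runs over edges and the $\chi_a$ are independent copies of $\chi$.

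Suppose $\tau$ is rooted, with subtrees $\sigma_1,\dots,\sigma_j$ attached to the root at times $t_1,\dots,t_j$. Define recursively
$$
f_\tau(x)=\prod_{l=1}^j x^\top B_{t_l}p_{\sigma_l},\qquad p_\tau=\mathbb E[\chi f_\tau(\chi)],\tag{1}
$$
with $f_\tau=1$ for a single vertex. The density equals $\mathbb Ef_\tau(\chi)$ for any choice of root. We have $0\le f_\tau(\chi)\le1$ and $\|p_\tau\|\le1$. A tree is *planted* if $j=1$. In that case $f_\tau$ is linear and $p_\tau=B_{t_1}p_{\sigma_1}$.

**Definition 2.2 (Reach and metric indices).** Let $V_{-1}=\{0\}$ and
$$
V_k=\operatorname{span}\{p_\tau:|\tau|\le k\},\qquad U_k=\sum_tB_tV_{k-1}.
$$
Set $r=\min\{k:V_k=\mathbb R^d\}$ and $q=\min\{k:U_k=\mathbb R^d\}$, with $\min\emptyset=\infty$.

The dimensions of these spaces do not depend on the coordinates. Since $U_k$ is spanned by planted trees, $U_k\subseteq V_k$. Since the ranges of the $B_t$ span $\mathbb R^d$, it follows that $q\in\{r,r+1\}$.

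A *shape* is a rooted tree without labels. Let $\mathfrak S_k$ be the set of shapes with at most $k$ edges. For a shape $S$, let $G_S$ be the average of $p_\tau p_\tau^\top$ over its $T^{|S|}$ labellings. The matrices
$$
\Gamma_k=\sum_{S\in\mathfrak S_k}G_S,\qquad \Lambda_k=\operatorname{avg}_tB_t\Gamma_{k-1}B_t
$$
have ranges $V_k$ and $U_k$. When $r<\infty$, we decrease $\kappa$ if necessary so that
$$
\Gamma_r\succeq\kappa I,\qquad\Lambda_q\succeq\kappa I.\tag{2}
$$

### 2.3 The local minimax rate

Let $\mathcal N_h(\theta)$ contain the isotropic models $\theta'$ with $\max_t\|B_t'-B_t\|_F\le h$ and with $\|\chi'-\chi\|\le h$ almost surely under some coupling. Define
$$
\mathcal R_h(\theta)=\inf_{\hat d}\ \sup_{\theta'\in\mathcal N_h(\theta)}\ \operatorname{avg}_{t\ne s}\mathbb E_{\theta'}\big(\hat d(t,s)-d_{\rm tr}^{\theta'}(t,s)\big)^2 .
$$

**Theorem 2.3 (Local minimax rate).** *Let $\theta$ satisfy Assumption 2.1, and let $0<h\le h_0$.*

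*(i) If $r<\infty$, then for all $n\ge2$, $T\ge2$ and $\rho\in(0,1]$,*
$$
c\,\varepsilon^2\le\mathcal R_h(\theta)\le C\varepsilon^2,\qquad 
\varepsilon^2:=\min\Big\{1,\ \frac1{m\delta^{2r}}+\frac1{n\delta^{2q}}\Big\}.
$$

*(ii) If $r=\infty$ and $D\le1/2$, then $\mathcal R_h(\theta)\ge c$.*

*The positive constants $h_0$ and $C$ depend only on $d,\beta,\kappa,r$, and $c$ depends also on $h$.*

Along any sequence of models with common finite $(d,\beta,\kappa,r,q)$ and $n\to\infty$, recovery is therefore possible if and only if
$$
m\gg\max\Big\{1,\ (n/T)^{2r/(2r+1)},\ n^{1-1/(2q)}/T\Big\}.\tag{3}
$$
For bounded $T$, this reads $m\gg n^{(r+q)/(r+q+1)}$. The last term in (3) dominates exactly when $q=r+1$ and $T\ll n^{1/(2q)}$. Appendices C and D prove the upper and lower bounds.

### 2.4 Generic indices

Let $\mathsf t_k$ count the isomorphism classes of rooted timed trees with at most $k$ edges, with $\mathsf t_{-1}=0$. Thus $\mathsf t_0=1$ and $\mathsf t_1=1+T$. Exactly $T\mathsf t_{k-1}$ of these trees are planted. Generically, these counts are the only constraint on the indices.

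**Theorem 2.4 (Generic indices).** *Fix $d$ and $T$. On a set of regular models that is open and dense with respect to the neighborhoods $\mathcal N_h$,*
$$
r=\min\{k:\mathsf t_k\ge d\},\qquad q=\min\{k:T\mathsf t_{k-1}\ge d\}.
$$

The proof is in Appendix B.

## 3 Estimation and Inference

### 3.1 Tree counts and trajectory estimation

Write $S^+$ for the shape obtained by attaching a new root above the root of $S$. Every shape has the form $S_1^+\vee\dots\vee S_j^+$ with $j\ge0$, where $\vee$ identifies roots.

Split the nodes into blocks of a common size $N\asymp n$. In each statistic below, every tree vertex ranges over its own block. Different statistics use different blocks, but the blocks do not vary with $t$ or $s$. A prime denotes a copy built on further blocks. The number of blocks depends only on $r$, and we return zero if there are too few nodes.

Given vector-valued weights $w_S(t)$, define messages by
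$$
\begin{gathered}
Y_{S,t}(i)=\rho^{-1}\operatorname{avg}_{j}A_{ij}(t)Z_S(j),\qquad
Z_{S^+}(i)=\operatorname{avg}_tw_S(t)\otimes Y_{S,t}(i),\\
Z_{S_1^+\vee\dots\vee S_j^+}(i)=Z_{S_1^+}(i)\otimes\dots\otimes Z_{S_j^+}(i).
\end{gathered}
$$
The empty product is $1$. Stack $Z=(Z_S)_{S\in\mathfrak S_r}$ and put
$$
\hat H_t=\rho^{-1}\operatorname{avg}_{i,j}A_{ij}(t)\,Z(i)Z'(j)^\top.\tag{4}
$$

**Stage 1 (temporal weights).** Process $S\in\mathfrak S_{r-1}$ in order of size. Form the $T\times T$ matrix
$$
\hat K_S(t,s)=\operatorname{avg}_i\langle Y_{S,t}(i),Y'_{S,s}(i)\rangle .
$$
Let $\tilde K_S$ be its Frobenius projection onto $\{K\succeq0:\max_tK(t,t)\le1\}$. Choose $w_S(t)\in\mathbb R^{d^2}$ whose Gram matrix is the rank-$d^2$ spectral truncation of $\tilde K_S$. Once all weights are chosen, compute (4). Let $\mathcal W\subseteq\mathbb R^T$ be spanned by the constant sequence and the entries of $t\mapsto\hat H_t$.

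**Stage 2 (counts).** Let the coordinates of $w(t)$ be a basis of $\mathcal W$ that is orthonormal for $\operatorname{avg}_t$. Set every $w_S=w$ and recompute (4) on new blocks. With $Z^\circ=(Z_{S^+})_{S\in\mathfrak S_{q-1}}$, also compute
$$
\hat J_1=\operatorname{avg}_iZ^\circ(i)Z^{\circ\prime}(i)^\top,\qquad \hat J_2=\operatorname{avg}_iZ^\circ(i)Z'(i)^\top .
$$

**Stage 3 (canonicalization).** Choose $\hat L$ with $d$ rows to minimize $\|\hat L^\top\hat L-\hat J_1\|_F$. Writing $\dagger$ for the pseudoinverse, set
$$
\hat P=(\hat L^\dagger)^\top\hat J_2,\qquad \hat B_t=(\hat P^\dagger)^\top\hat H_t\hat P^\dagger .
$$
Project $\hat B_t$ onto the symmetric matrices of Frobenius norm at most one, and put $\hat M(t,s)=(\hat B_t-\hat B_s)^2$.

The procedure uses only $d,r,q,\rho$. It consists of passes over the edges, eigendecompositions and boundedly many semidefinite projections, so it runs in polynomial time.

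**Theorem 3.1 (Recovery of operators and trajectories).** *Fix integers $r\ge0$ and $q\in\{r,r+1\}$. For every model with $\|\chi\|\le\beta$ that satisfies (2), there is a random $W\in\mathbb O(d)$ such that*
$$
\max_t\mathbb E\|\hat B_t-W^\top B_tW\|_F^2+\max_{t,s}\mathbb E\|\hat M(t,s)-W^\top M(t,s)W\|_F^2\le C\varepsilon^2 .
$$
*Let $\psi$ be an $\ell$-dimensional trace or mode-wise trajectory, and let $\hat\psi$ be its plug-in estimate. Suppose its CMDS Gram matrix has a gap of at least $\gamma T$ after the $\ell$th eigenvalue. For mode $k$, suppose also that $\lambda_k(\mathcal M)$ is at distance at least $\gamma$ from the other eigenvalues. Then*
$$
\mathbb E\min_{R\in\mathbb O(\ell)}\operatorname{avg}_t\|\hat\psi(t)-R\psi(t)\|^2\le C_\gamma\varepsilon^2 .
$$

### 3.2 A cheapest Euclidean geometry

When $q=r+1$, the statistic $\hat J_1$ uses larger trees than any other step. One might try to avoid it by normalizing the latent positions differently, or by changing the geometry. For the second option, define the *tree distance*
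$$
d_\Gamma(t,s)=\|\Gamma_r^{1/2}(B_t-B_s)\Gamma_r^{1/2}\|_F .
$$
It is Euclidean, and $\kappa\,d_{\rm tr}\le d_\Gamma\le|\mathfrak S_r|\,d_{\rm tr}$. Its square is a weighted sum of the numbers $(p_\tau^\top(B_t-B_s)p_\sigma)^2$, which are squared differences of tree densities. Hence it is $\mathrm{GL}(d)$ invariant.

**Theorem 3.2 (The price of second moments).** *Let $\theta$ be regular with $r<\infty$, and let $0<h\le h_0$.*

*(i) Suppose $\Delta_1=B_t-B_s$ is invertible, $\Delta_2=B_{t'}-B_{s'}$, and some unit vector $u\perp U_{q-1}$ is not an eigenvector of $\Delta_1^{-1}\Delta_2$. The number $\operatorname{tr}(M(t,s)^{-1}M(t',s'))$ is the same in all latent coordinates. Its minimax squared error over $\mathcal N_h(\theta)$ is at least $c'\min\{1,1/(n\delta^{2q})\}$, where $c'>0$ may also depend on $\Delta_1,\Delta_2,u$.*

*(ii) The Stage 2 estimator $\hat d_\Gamma(t,s)=\min\{\|\hat H_t-\hat H_s\|_F,\,2|\mathfrak S_r|\}$ satisfies, uniformly over $\mathcal N_h(\theta)$,*
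$$
\max_{t,s}\mathbb E\big(\hat d_\Gamma(t,s)-d_\Gamma(t,s)\big)^2\le C\min\{1,\varepsilon_0^2\},\qquad\varepsilon_0^2:=\Big(\frac1m+\frac1n\Big)\delta^{-2r}.
$$

*(iii) Let $\mathfrak d$ be any geometry with $\lambda^{-1}d_{\rm tr}\le\mathfrak d\le\lambda d_{\rm tr}$ on $\mathcal N_h(\theta)$. If $B_t=B_s$ for some $t\ne s$, the minimax squared error for $\mathfrak d(t,s)$ over $\mathcal N_h(\theta)$ is at least $c\lambda^{-2}\min\{1,1/(m\delta^{2r})\}$.*

By (i), changing the normalization does not help. By (ii) and (iii), the tree distance has the best worst-case rate of any geometry equivalent to $d_{\rm tr}$ whenever $m\le n$. For bounded $T$ and $q=r+1$, there is a polynomial window
$$
n^{1-1/(2r+1)}\ll m\ll n^{1-1/(2r+2)}
$$
in which $d_\Gamma$ is recoverable and $d_{\rm tr}$ is not.

### 3.3 Node attribution

Up to scaling, the trace attribution of [1] estimates $a(t,s;i)=\|(B_t-B_s)X_i\|$. Keep node $i$ outside all blocks. Let $\hat X_i$ be the projection of $(\hat L^\dagger)^\top Z^\circ(i)$ onto the ball of radius $\beta$, and put $\hat a=\|(\hat B_t-\hat B_s)\hat X_i\|$.

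**Proposition 3.3 (Attribution).** *Under the conditions of Theorem 3.1, $\mathbb E(\hat a-a)^2\le C(\varepsilon^2+1/D)$. If $\rho\le1/2$, every estimator has mean squared error at least $e^{-2D}\operatorname{Var}(a)$.*

Attribution thus needs diverging total degree, although the geometry does not.

### 3.4 Change point detection

Suppose $B_t=B^-$ for $t<t^*$ and $B_t=B^+$ for $t\ge t^*$, with both segments of length at least $\kappa T$. Put $\Delta=\|B^+-B^-\|_F$. Let $\mathcal T^-$ and $\mathcal T^+$ be the first and last $\lceil\kappa T\rceil$ times. Compute (4) with all weights equal to $(\mathbf 1_{\mathcal T^-},\mathbf 1_{\mathcal T^+})$, and let $\hat H^\pm$ be its averages over $\mathcal T^\pm$. Define
$$
\hat t\in\arg\min_k\sum_{t<k}\|\hat H_t-\hat H^-\|_F^2+\sum_{t\ge k}\|\hat H_t-\hat H^+\|_F^2 .
$$

**Proposition 3.4 (Localization).** *If $\|\chi\|\le\beta$ and $\Gamma_r\succeq\kappa I$, then for every integer $\ell\ge1$,*
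$$
\mathbb P(|\hat t-t^*|\ge\ell)\le\frac{C}{\ell\,m\delta^{2r}\Delta^2}+\frac C{n\delta^r}.
$$
*Conversely, take any regular time-constant model of reach index $r$ and any $\Delta\le h_0$. There is a change of size $\Delta$ for which two locations at most $1/(m\delta^{2r}\Delta^2)$ apart cannot be distinguished with error below a positive constant.*

The metric index plays no role in localization. Appendix E proves the results of Sections 3.2–3.4.

## 4 Examples

**Two snapshots.** For $T=2$, we have $\mathsf t_0,\dots,\mathsf t_3=1,3,10,36$. Theorems 2.3 and 2.4 give the following generic thresholds.

| $d$ | 1 | 2 | 3 | 4–6 | 7–10 | 11–20 | 21–36 |
|---|---|---|---|---|---|---|---|
| $(r,q)$ | (0,1) | (1,1) | (1,2) | (2,2) | (2,3) | (3,3) | (3,4) |
| edges | $n^{1/2}$ | $n^{2/3}$ | $n^{3/4}$ | $n^{4/5}$ | $n^{5/6}$ | $n^{6/7}$ | $n^{7/8}$ |

Since $\mathsf t_{k-1}<2\mathsf t_{k-1}<\mathsf t_k$ for $k\ge1$, every exponent $1-1/j$ with $j\ge2$ occurs on an open set of models.

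**Long horizons.** If $T\ge d\ge2$, then generically $r=q=1$. For uniformly conditioned sequences, the threshold is $\max\{1,(n/T)^{2/3}\}$ edges per snapshot.

**A mode invisible to paths.** Let $\xi$ be uniform on three symmetric points with unit variance. Take $\chi=(1,\xi,\xi_2)$, where $\xi_2$ is the standardized $\xi^2$. Let the $B_t$ be block diagonal with blocks of sizes two and one, with $(B_t)_{12}\ne0$. Paths rooted at an endpoint never detect the third coordinate, but a root with two leaves does. A regular model of this form has $(r,q)=(2,3)$.

**Infinite index.** If all nodes have the same expected degree in each snapshot, every $f_\tau(\chi)$ is constant. Hence $r=\infty$ when $d\ge2$. This covers the synthetic models of [1] and the computationally hard instances of [7].

## 5 Conclusion

Two tree indices determine the statistical cost of second-moment geometry. The reach index governs change points and the geometry up to bounded distortion. The metric index governs the second moments themselves. Our constants depend on conditioning, and the estimator takes $d,r,q$ as inputs. We have not treated adaptation to these inputs, or models of infinite index with $D>1/2$.

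## A Appendix Guide and Notation

Appendix B computes the generic indices. Appendices C and D prove the upper and lower bounds, and Appendix E proves the remaining results. Constants $c,C$ never depend on $n,T,\rho$. Unmarked matrix norms are operator norms. For a $T\times T$ matrix, put $\|K\|_\square=\max_{x,y\in\{\pm1\}^T}T^{-2}x^\top Ky$.

We use four standard facts.

* **Grothendieck's inequality** (see [15]). If $K'\succeq0$ has diagonal at most one, then $T^{-2}|\langle K,K'\rangle|\le2\|K\|_\square$.
* **Procrustes bound** [18, Lemma 5.4]. If $L,\hat L$ have $d$ rows and $\sigma_d(L)>0$, then $\min_{W\in\mathbb O(d)}\|\hat L-W^\top L\|_F\le2\|\hat L^\top\hat L-L^\top L\|_F/\sigma_d(L)$.
* **Davis–Kahan** [19]. Suppose a block of consecutive eigenvalues of a symmetric matrix is separated from the others by $\gamma$. A symmetric perturbation $E$ moves the corresponding orthonormal eigenvectors by at most $2^{3/2}\|E\|_F/\gamma$ in Frobenius norm, up to rotation.
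* **Two-point bound** [20, Chapter 2]. If two laws have Kullback–Leibler divergence at most $C$, the two error probabilities of any test sum to at least $e^{-C}/2$. If a target differs by $g$ between them, every estimator therefore has average squared error at least $cg^2$.

## B Generic Indices

*Proof of Theorem 2.4.* Order the rooted timed trees by size. Let $\mathcal D$ be either the first $d$ trees or the first $d$ planted trees. It suffices to show, for each choice, that $(p_\tau)_{\tau\in\mathcal D}$ is a basis on an open dense set. Indeed, this gives $\dim V_k=\min\{d,\mathsf t_k\}$ and $\dim U_k=\min\{d,T\mathsf t_{k-1}\}$. Openness follows from (1).

**Step 1: Independent tree functions.** For symmetric matrices $\Omega_t$ indexed by a finite set, define $f_\tau=\prod_l\Omega_{t_l}f_{\sigma_l}$, with entrywise products. We adapt the usual argument for independence of homomorphism counts [17].

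Take the disjoint union of the trees in $\mathcal D$, with an indeterminate weight $z_e$ on each edge. Let $\Omega_t$ be the weighted adjacency matrix of the edges with time $t$. In $f_\tau(\text{root of }\tau')$, the coefficient of $\prod_{e\in\tau'}z_e$ counts the homomorphisms $\tau\to\tau'$ that preserve roots and times and are bijective on edges. These are exactly the isomorphisms.

Different $\tau'$ involve different variables. Hence $\det[f_\tau(\text{root of }\tau')]$ contains $\prod_ez_e$ with coefficient $\prod_\tau|\mathrm{Aut}(\tau)|\ne0$. Fix weights for which the determinant is nonzero. After replacing each $\Omega_t$ by $\Omega_t+\lambda I$, it is a nonzero polynomial in $\lambda$. We may therefore assume that every $\Omega_t$ is positive definite and that $(f_\tau)_{\tau\in\mathcal D}$ is linearly independent.

**Step 2: Reduction to dimension $d$.** Let $E=\operatorname{span}\{f_\tau:\tau\in\mathcal D\}$. Let $F_t$ have columns $f_\sigma$, where $\sigma$ runs over the trees whose planting at time $t$ belongs to $\mathcal D$. The columns of $\Omega_tF_t$ are independent, so those of $F_t$ are too. Define the Nyström approximation
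$$
\Omega_t'=\Omega_tF_t(F_t^\top\Omega_tF_t)^{-1}F_t^\top\Omega_t,
$$
or zero if $F_t$ is empty. It is symmetric, has range in $E$, and satisfies $\Omega'_tF_t=\Omega_tF_t$.

Every planted tree smaller than a member of $\mathcal D$ belongs to $\mathcal D$. By induction on size, replacing $\Omega_t$ by $\Omega'_t$ leaves $f_\tau$ unchanged for $\tau\in\mathcal D$. Let $\chi_0$ be an orthonormal basis of $E$ for the uniform measure, evaluated at a uniform point. Let $B_{0,t}$ represent $\Omega'_t$ in this basis. For this pair, $p_\tau$ is the coordinate vector of $f_\tau$, so $(p_\tau)_{\tau\in\mathcal D}$ is a basis.

**Step 3: Density.** Given a regular model, consider $(1-z)\chi+z\chi_0$ and $(1-z)B_t+zB_{0,t}$, with $\chi_0$ independent of $\chi$. For the first choice of $\mathcal D$, use the determinant of the vectors $p_\tau$. For the second, use that of the corresponding vectors $B_tp_\sigma$. Each is a polynomial in $z$ that is nonzero at $z=1$, and hence for all small $z>0$. Restoring isotropy preserves this property and gives regular models arbitrarily close to the given one. ∎

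## C Statistical Recovery of Geometry and Trajectories

### C.1 Proof strategy

We first bound the variance of weighted tree counts. We then show that Stage 1 captures the temporal variation of $B_t$, and finally analyze the algebraic reconstruction. All errors in question are bounded, so we may assume that $\varepsilon_0\le1$ and that there are enough nodes to form the blocks. Note that $\varepsilon_0\le\varepsilon$ whenever $\varepsilon<1$.

Each statistic uses nodes disjoint from those that determined its weights. We therefore condition on the weights throughout. Put
$$
F_S(x)=\mathbb E[Z_S(i)\mid X_i=x],\qquad P_S=\mathbb E[\chi F_S(\chi)^\top],\qquad Q_S=P_SP_S^\top .
$$
By independence of the blocks, $F_{S^+}(x)=\operatorname{avg}_tw_S(t)\otimes P_S^\top B_tx$, and $\vee$ corresponds to the tensor product. Isotropy gives $F_{S^+}(x)=P_{S^+}^\top x$. With $\chi'$ an independent copy of $\chi$, let
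$$
\Phi(R_1,\dots,R_j)=\mathbb E\Big[\chi\chi'^\top\prod_l\chi^\top R_l\chi'\Big].
$$
Then
$$
\begin{aligned}
Q_{S^+}&=\operatorname{avg}_{t,s}\langle w_S(t),w_S(s)\rangle B_tQ_SB_s,&\quad Q_{\vee_lS_l^+}&=\Phi\big((Q_{S_l^+})_l\big),\\
G_{S^+}&=\operatorname{avg}_tB_tG_SB_t,& G_{\vee_lS_l^+}&=\Phi\big((G_{S_l^+})_l\big).
\end{aligned}\tag{5}
$$
The map $\Phi$ is bounded and multilinear. It is monotone on positive semidefinite arguments, because $v^\top\Phi v=\|\mathbb E[(v^\top\chi)\bigotimes_lR_l^{1/2}\chi]\|^2\ge0$.

Concatenate $P=[P_S]_{S\in\mathfrak S_r}$ and, in Stage 2, $L=[P_{S^+}]_{S\in\mathfrak S_{q-1}}$. Then
$$
\mathbb E\hat H_t=H_t:=P^\top B_tP,\qquad\mathbb E\hat J_1=L^\top L,\qquad\mathbb E\hat J_2=L^\top P .
$$

### C.2 Step 1: Variance of tree counts

Take a tree of bounded size with a distinguished vertex $o$, and give its vertices disjoint blocks. For each edge $e$, let $\omega_e:\mathcal T\to\mathbb R$ satisfy $\operatorname{avg}|\omega_e|\le1$ and $\operatorname{avg}\omega_e^2\le b_e$. Put $\xi^e_{ij}=\rho^{-1}\operatorname{avg}_t\omega_e(t)A_{ij}(t)$. For a function $\varphi$ bounded by a constant, let $\Xi$ be the average of
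$$
\varphi(X_{i_o})\prod_{e=\{a,b\}}\xi^e_{i_ai_b}
$$
over all assignments $(i_a)$ of nodes from the blocks.

**Lemma C.1.** *Let $\Pi=\prod_e(1+b_e/D)$.*

*(a) $\operatorname{Var}\Xi\le C\Pi/n$.*

*(b) If $i_o$ is held fixed instead of averaged, then $\mathbb E\Xi^2\le C\Pi$.*

*(c) If in addition $D\ge1$ and all $b_e=1$, then $\operatorname{Var}(\Xi\mid X_{i_o})\le C(1/n+1/D)$.*

*Proof.* Given the latent positions, variables $\xi^e_{ij}$ on distinct node pairs are independent. They have means bounded by one and second moments bounded by $1+b_e/(\rho T)$.

Consider two assignments that agree exactly on a vertex set $\mathcal V$. Their terms are independent if $\mathcal V=\emptyset$. Otherwise, their product moment and covariance are bounded by $C\prod_{e\subseteq\mathcal V}(1+b_e/(\rho T))$. Such pairs form a fraction at most $N^{-|\mathcal V|}$ of all pairs, and $\mathcal V$ spans at most $|\mathcal V|-1$ edges. Their total contribution is thus at most
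$$
\frac CN\prod_{e\subseteq\mathcal V}\Big(\frac1N+\frac{b_e}{N\rho T}\Big).
$$
Summing over $\mathcal V$ proves (a). When $i_o$ is fixed, $o\in\mathcal V$ and the fraction is at most $N^{1-|\mathcal V|}$, which proves (b). For (c), pairs with $\mathcal V=\{o\}$ are independent given $X_{i_o}$. Every other set contributes at most $C(1/N+1/D)$. ∎

An edge restricted to time $t$ corresponds to $\omega_e=T\mathbf 1_{\{t\}}$ and $b_e=T$. All other edges have $b_e=1$. The statistics have boundedly many entries, so
$$
\mathbb E\|\hat H_t-H_t\|_F^2\le C\varepsilon_0^2,\qquad 
\mathbb E\|\hat J_1-L^\top L\|_F^2+\mathbb E\|\hat J_2-L^\top P\|_F^2\le\frac C{n\delta^{2q}}.\tag{6}
$$

### C.3 Step 2: Recovery of the temporal weights

In Stage 1, $\|w_S(t)\|\le1$. Since $P_S^\top B_tx=\mathbb E[F_S(\chi)\chi^\top B_tx]$, induction gives $\|F_S\|\le1$ on the support of $\chi$. Bessel's inequality then gives $\operatorname{tr}Q_S\le1$. The mean of $\hat K_S$ is
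$$
K_S(t,s)=\langle Q_S^{1/2}B_t,Q_S^{1/2}B_s\rangle_F .
$$
This matrix is positive semidefinite, has diagonal at most one, and has rank at most $d^2$.

**Lemma C.2.** *For $S\in\mathfrak S_{r-1}$, $\mathbb E\|\hat K_S-K_S\|_\square^2\le C\varepsilon_0^2$.*

*Proof.* Let $k=|S|$. It suffices to treat one coordinate of the inner product defining $\hat K_S$. Write it as $\operatorname{avg}_ia_ib_i^\top$, where
$$
a_i(t)=\rho^{-1}\operatorname{avg}_jA_{ij}(t)z_j,\qquad b_i(s)=\rho^{-1}\operatorname{avg}_{j'}A_{ij'}(s)z'_{j'},
$$
and $z,z'$ are coordinates of $Z_S,Z'_S$. Let $\mathcal F$ be generated by the latent positions and $z,z'$. Let $\bar a_i,\bar b_i$ be the conditional means given $\mathcal F$. The error is
$$
\operatorname{avg}_i(a_i-\bar a_i)b_i^\top+\operatorname{avg}_i\bar a_i(b_i-\bar b_i)^\top+\big(\operatorname{avg}_i\bar a_i\bar b_i^\top-\mathbb E[a_ib_i^\top]\big).
$$

For the first term, condition on $\mathcal F$ and $b$. Its $\square$-norm is the maximum, over $4^T$ sign pairs $(x,y)$, of
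$$
\frac1{N^2\rho T}\sum_{i,j,t}\big(A_{ij}(t)-\mathbb E[A_{ij}(t)\mid\mathcal F]\big)\,x_tz_j\operatorname{avg}_sy_sb_i(s).
$$
The last factor is bounded in absolute value by $b_i^*=\operatorname{avg}_s|b_i(s)|$. Symmetrization and the maximal inequality for sub-Gaussian variables bound the conditional mean square of the maximum by
$$
\frac{CT}{(N^2\rho T)^2}\sum_{i,j,t}\rho\,z_j^2b_i^{*2}=\frac C{N^2\rho}\operatorname{avg}_jz_j^2\ \operatorname{avg}_ib_i^{*2}.
$$
The variables $z_j$ and $b_i^*$ depend on disjoint nodes. Lemma C.1(b), applied with absolute values of the weights, gives $\mathbb Ez_j^2\le C\delta^{-k}$ and $\mathbb Eb_i^{*2}\le C\delta^{-k-1}$. The first term therefore contributes at most $C/(m\delta^{2k+1})$.

The second term is the conditional expectation of $\operatorname{avg}_ia_i(b_i-\bar b_i)^\top$ given $\mathcal F$ and $b$. By symmetry and Jensen's inequality, it obeys the same bound.

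In the third term, the $(t,s)$ entry of $\operatorname{avg}_i\bar a_i\bar b_i^\top$ is
$$
(\operatorname{avg}_jz_jX_j)^\top B_t\,(\operatorname{avg}_iX_iX_i^\top)\,B_s\,(\operatorname{avg}_{j'}z'_{j'}X_{j'}).
$$
The three averages are independent and have bounded means. By Lemma C.1(a), their variances are at most $C/(n\delta^k)\le C$. Each entry thus has variance at most $C/(n\delta^k)$. Since $\|\cdot\|_\square^2$ is at most the average squared entry and $k\le r-1$, the lemma follows. ∎

Call $w_S$ *$\gamma$-accurate* if $\operatorname{avg}_{t,s}|\langle w_S(t),w_S(s)\rangle-K_S(t,s)|\le\gamma$. The projection property and Grothendieck's inequality give
$$
\|\tilde K_S-K_S\|_F^2\le\langle\hat K_S-K_S,\tilde K_S-K_S\rangle\le4T^2\|\hat K_S-K_S\|_\square .
$$
Truncation to rank $d^2$ at most doubles the Frobenius error. By Lemma C.2 and Markov's inequality, all Stage 1 weights are $\gamma$-accurate with probability at least $1-C\gamma^{-4}\varepsilon_0^2$.

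The next lemma shows that constant accuracy suffices. It needs no eigengap for the intermediate matrices $K_S$.

**Lemma C.3.** *For each $S\in\mathfrak S_r$ and $\eta>0$, there are $C_\eta,\gamma>0$, depending only on $S,\eta,d,\beta$, such that $\gamma$-accuracy of all weights implies $G_S\preceq C_\eta Q_S+\eta I$.*

*Proof.* We induct on the size of the shape. For a single vertex, $G_S=Q_S$.

For $S^+$, fix a unit vector $v$ and put $a=\operatorname{avg}_t\|Q_S^{1/2}B_tv\|^2$. The induction hypothesis and (5) give $v^\top G_{S^+}v\le C_1a+\eta/3$. Accuracy gives
$$
v^\top Q_{S^+}v+\gamma\ \ge\ \big\|\operatorname{avg}_t(Q_S^{1/2}B_t)\otimes(Q_S^{1/2}B_tv)\big\|_F^2\ \ge\ a^2/d .
$$
For the last inequality, pair the displayed three-index tensor with $(v_j\mathbf 1\{i=k\})_{ijk}$. This tensor has norm $\sqrt d$, and the pairing equals $a$. Now $C_1a\le\eta/3+3C_1^2a^2/(4\eta)$, and a small enough $\gamma$ proves the claim.

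For $S_1^+\vee\dots\vee S_j^+$ with $j\ge2$, use monotonicity of $\Phi$ to replace the matrices $G_{S_l^+}$ by $Q_{S_l^+}$ one at a time. All these matrices have norm at most one. Using tolerance $\eta_l$ at step $l$ adds an error of at most $C\,C_{\eta_1}\cdots C_{\eta_{l-1}}\eta_lI$. Choose the tolerances successively so that each error is at most $(\eta/j)I$. ∎

Let $\tilde B_t$ be the entrywise orthogonal projection of $t\mapsto B_t$ onto $\mathcal W$, and put $e^2=\operatorname{avg}_t\|B_t-\tilde B_t\|_F^2\le1$.

**Lemma C.4.** *$\mathbb Ee^2\le C\varepsilon_0^2$.*

*Proof.* Sum Lemma C.3 over $\mathfrak S_r$ with $\eta=\kappa/(2|\mathfrak S_r|)$. Outside an event of probability $C\varepsilon_0^2$, the Stage 1 matrix $P$ satisfies $PP^\top\succeq cI$. In that case $B_t=(P^\dagger)^\top H_tP^\dagger$, while the entries of $t\mapsto(P^\dagger)^\top\hat H_tP^\dagger$ lie in $\mathcal W$. Hence $e^2\le C\operatorname{avg}_t\|\hat H_t-H_t\|_F^2$, and (6) applies. ∎

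### C.4 Step 3: Proof of Theorem 3.1

From now on, $Q_S,P,L,\hat H_t$ refer to Stage 2. Because $w$ is an orthonormal basis of $\mathcal W$, (5) becomes
$$
Q_{S^+}=\operatorname{avg}_t\tilde B_tQ_S\tilde B_t=\operatorname{avg}_tB_tQ_SB_t-\operatorname{avg}_t(B_t-\tilde B_t)Q_S(B_t-\tilde B_t).
$$
Induction gives $0\preceq Q_S\preceq G_S$ and $\|G_S-Q_S\|\le Ce^2$ for $|S|\le q$. Consequently,
$$
\|PP^\top-\Gamma_r\|+\|LL^\top-\Lambda_q\|\le Ce^2.\tag{7}
$$

Assume $\varepsilon<1$, and put $e_J=\|\hat J_1-L^\top L\|_F+\|\hat J_2-L^\top P\|_F$. Let $\mathcal E$ be the event that $e$ and $e_J$ are below a sufficiently small constant. By (6) and Lemma C.4, $\mathbb P(\mathcal E^c)\le C\varepsilon^2$.

On $\mathcal E$, (2) and (7) show that $P$ and $L$ have bounded norms and $d$th singular values at least $c$. By its definition, $\hat L$ satisfies $\|\hat L^\top\hat L-L^\top L\|_F\le2e_J$. The Procrustes bound gives $W\in\mathbb O(d)$ with $\|\hat L-W^\top L\|_F\le Ce_J$. The pseudoinverse is Lipschitz near a well-conditioned matrix of full row rank. Hence $\|\hat P-W^\top P\|_F\le Ce_J$, and
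$$
\|\hat B_t-W^\top B_tW\|_F\le C\big(e_J+\|\hat H_t-H_t\|_F\big).
$$
The final projection cannot increase this error. On $\mathcal E^c$ the error is at most $2$. Now (6) gives the bound for $\hat B_t$. The bound for $\hat M$ follows because squaring is Lipschitz on bounded sets.

For the trajectories, let $\bar B=\operatorname{avg}_tB_t$. CMDS returns the principal component scores of the points $y(t)=\operatorname{vec}(B_t-\bar B)$ for the trace distance, and of $y(t)=(B_t-\bar B)u_k$ for mode $k$. Davis–Kahan bounds the mean squared error of $\hat u_k$, up to $W$ and a sign, by $C_\gamma\varepsilon^2$. After an orthogonal map, therefore, $\mathbb E\operatorname{avg}_t\|\hat y(t)-y(t)\|^2\le C_\gamma\varepsilon^2$ in both cases.

The two configurations are bounded, so their covariance matrices differ by at most $C(\operatorname{avg}_t\|\hat y(t)-y(t)\|^2)^{1/2}$. The covariance of $y$ has the nonzero eigenvalues of the CMDS Gram matrix divided by $T$. A second application of Davis–Kahan completes the proof. ∎

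By (1), each $p_\tau$ with $|\tau|\le q$ moves by at most $Ch$ over $\mathcal N_h(\theta)$. For $h\le h_0$, condition (2) thus holds throughout the neighborhood with $\kappa/2$. Taking $\hat d(t,s)=\|\hat B_t-\hat B_s\|_F$ proves the upper bound in Theorem 2.3.

## D Lower Bounds at Every Model

### D.1 Step 1: Perturbations invisible to small trees

Choose unit vectors $v\perp V_{r-1}$ and $u\perp U_{q-1}$. If $r=\infty$, choose $v$ orthogonal to every $V_k$. We use two families of perturbations.

* **Family (a).** Replace $B_t$ by $B_t+a_tvv^\top$, where $|a_t|\le2\eta$.
* **Family (b).** Replace $\chi$ by $\chi+\zeta u$, where $\zeta\in\{-\eta,0,\eta\}$ is symmetric and independent of $\chi$.

We take $\eta\le1/4$ to be a small constant multiple of $h$. All models used below then have kernels in $[\kappa/2,1-\kappa/2]$, and their isotropic versions lie in $\mathcal N_h(\theta)$.

**Lemma D.1.** *Family (a) preserves the density of every timed tree with at most $2r$ edges. Family (b) preserves the density of every timed tree with at most $2q-1$ edges.*

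*Proof.* Root the tree at a centroid, that is, a vertex whose removal leaves components with at most half the vertices.

In family (a), $v^\top p_\sigma=0$ for $|\sigma|\le r-1$. By induction in (1), $p_\sigma$ and $B_tp_\sigma$ are unchanged for all such $\sigma$. A tree with at most $2r+1$ vertices has only such subtrees below its centroid, so $f_\tau$ is unchanged.

In family (b), $u^\top B_tp_\sigma=0$ for $|\sigma|\le q-2$. By induction, for $|\sigma|\le q-1$ the polynomial $f_\sigma$ is unchanged and constant in the direction $u$, and
$$
\mathbb E[(\chi+\zeta u)f_\sigma(\chi+\zeta u)]=p_\sigma .
$$
In a tree with at most $2q$ vertices, every subtree below the centroid has $|\sigma|\le q-1$, and at most one has equality. Thus $f_\tau$ is unchanged and affine in the direction $u$. Since $\mathbb E\zeta=0$, its mean is unchanged. ∎

### D.2 Step 2: From tree densities to divergence

**Lemma D.2.** *(a) If two members of family (a) have coefficients $a_t$ that differ at $\ell$ times, by at most $\alpha$ each, then $\mathrm{KL}\le C\alpha^2(\ell m\delta^{2r}+1)$. If $r=\infty$ and $D\le1/2$, then $\mathrm{KL}\le C\alpha^2$.*

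*(b) The members of family (b) with $\mathbb P(\zeta\ne0)$ equal to $1/2$ and $1/2+\alpha\le3/4$ satisfy $\mathrm{KL}\le C\alpha^2(n\delta^{2q}+1)$.*

*Proof.* Declare each triple $(i,j,t)$ with $i<j$ *active* with probability $\rho$, independently of everything else. Retain an active edge with probability $X_i^\top B_tX_j$. Revealing the active multigraph can only increase the divergence. Given this multigraph, its components carry independent data.

Call a component *small* if it is a tree with at most $2r$ edges in case (a), or at most $2q-1$ edges in case (b). Parallel edges count as a cycle. On a tree, the probability that all edges of a given set are retained is a product of subtree densities. These probabilities determine the law. By Lemma D.1, small components contribute no divergence.

On the other components, also reveal the latent variables. In case (a), each active edge at a perturbed time then contributes at most $C\alpha^2$. In case (b), each node contributes at most $C\alpha^2$, through its copy of $\zeta$. It remains to count these edges and nodes. If $D>1/2$ and $r<\infty$, the trivial bounds $\ell m$ and $n$ suffice, so assume $D\le1/2$.

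Start from a given node or a given active edge. The expected number of ways to extend it to an active tree by $k$ further edges is at most $(k+1)!\,D^k$.

If the component of a node contains a cycle, it contains a path from that node together with one further edge from the end of the path back to the path. This has probability at most
$$
\sum_{k\ge2}k\,n^{k-1}(T\rho)^k\le CD^2/n .
$$
The endpoints of a given active edge are joined by another path with probability at most $\sum_{k\ge1}D^k/n\le2D/n$.

Hence a given active edge lies outside the small components in case (a) with probability at most $C(D^{2r}+D/n)$, where the first term is absent if $r=\infty$. For a node in case (b), the probability is at most $C(D^{2q}+1/n)$. Multiply by $\ell m$ and $n$ respectively, and use $\ell mD/n\le D^2\le1$. ∎

### D.3 Proof of the lower bounds in Theorem 2.3

We bound the Bayes risk of each pair $t\ne s$ under priors that do not depend on the pair. Let $\xi_t$ be independent uniform signs. Since $d_{\rm tr}\le2$, a change of $g$ in $d_{\rm tr}^2$ changes $d_{\rm tr}$ by at least $g/4$.

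**The first term.** In family (a), take $a_t=\xi_t(\eta+\alpha\omega_t)$, where the $\omega_t$ are independent uniform bits and $\alpha^2=\eta^2\min\{1,1/(m\delta^{2r})\}$. If $r=\infty$, take $\alpha=\eta$. With $\Delta_0=B_t-B_s-a_svv^\top$,
$$
d_{\rm tr}(t,s)^2=\|\Delta_0\|_F^2+2a_t\,v^\top\Delta_0v+a_t^2 .
$$
Condition on all prior variables except $\omega_t$. With probability at least $1/2$, we have $\xi_tv^\top\Delta_0v\ge0$. Flipping $\omega_t$ then changes the squared distance by at least $2\eta\alpha$. The divergence is bounded by Lemma D.2(a), so the two-point bound gives Bayes risk at least $c\alpha^2$. This also proves part (ii).

**The second term.** Replace $B_t$ by $(1+\eta\xi_t)B_t$. This multiplies each $p_\tau$ by a nonzero scalar and leaves $U_{q-1}$ unchanged. Then apply family (b) with $\mathbb P(\zeta\ne0)=1/2+\alpha\omega$, where $\omega$ is one uniform bit and $\alpha^2=\eta^2\min\{1,1/(n\delta^{2q})\}$.

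The anchor second moment is $\Sigma=I+\nu uu^\top$, with $\nu=\eta^2(1/2+\alpha\omega)$. Put $\Delta_0=(1+\eta\xi_t)B_t-(1+\eta\xi_s)B_s$. After restoring isotropy,
$$
d_{\rm tr}(t,s)^2=\operatorname{tr}(\Sigma\Delta_0\Sigma\Delta_0)=\|\Delta_0\|_F^2+2\nu\|\Delta_0u\|^2+\nu^2(u^\top\Delta_0u)^2 .
$$
Given $\xi_s$, at least one value of $\xi_t$ gives $\|\Delta_0u\|\ge\eta\|B_tu\|$. Flipping $\omega$ then changes the squared distance by at least $2\eta^4\alpha\|B_tu\|^2$. Condition on the signs and apply Lemma D.2(b) and the two-point bound. Averaging over pairs gives Bayes risk at least
$$
c\alpha^2\operatorname{avg}_t\|B_tu\|^4\ge c\kappa^2\alpha^2 .
$$
The larger of the two lower bounds is at least $c\varepsilon^2$. ∎

## E Other Geometries, Attribution, and Change Points

*Proof of Theorem 3.2.* (i) A change of coordinates acts on all the operators by the same congruence, which preserves the stated trace. In family (b), the two operators are $\Delta_1\Sigma\Delta_1$ and $\Delta_2\Sigma\Delta_2$, with $\Sigma=I+\nu uu^\top$. Put $R=\Delta_1^{-1}\Delta_2$ and $\Pi_u=I-uu^\top$. The target is
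$$
\operatorname{tr}(\Sigma^{-1}R\Sigma R^\top)=\text{const}+(1+\nu)\|\Pi_uRu\|^2+(1+\nu)^{-1}\|\Pi_uR^\top u\|^2 .
$$
Since $\Pi_uRu\ne0$, its derivative in $\nu\ge0$ vanishes at most once. Decrease $\eta$ so that the derivative has no zero on $[\eta^2/2,\eta^2]$. The two models of Lemma D.2(b), with $\alpha^2=\eta^2\min\{1,1/(n\delta^{2q})\}$, then have bounded divergence and targets at least $c'\alpha$ apart.

(ii) We have $\|H_t-H_s\|_F=\|Q^{1/2}(B_t-B_s)Q^{1/2}\|_F$ for $Q=PP^\top$. By (2) and (7), $\|Q^{1/2}-\Gamma_r^{1/2}\|\le Ce^2$. Hence $\|H_t-H_s\|_F$ is within $Ce^2\le Ce$ of $d_\Gamma(t,s)$. Apply Lemma C.4 and (6).

(iii) Compare $\theta$ with the model in which only $B_t$ is replaced by $B_t+\alpha vv^\top$, where $\alpha^2=\eta^2\min\{1,1/(m\delta^{2r})\}$. The targets are $0$ and at least $\alpha/\lambda$. Lemma D.2(a) bounds the divergence. ∎

*Proof of Proposition 3.3.* The upper bound is trivial if $D<1$ or $\varepsilon=1$. Otherwise, on $\mathcal E$,
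$$
\|\hat X_i-W^\top X_i\|\le C\big(e_J+\|Z^\circ(i)-L^\top X_i\|\big).
$$
Lemma C.1(c), (6) and Theorem 3.1 give the bound, since all errors are bounded on $\mathcal E^c$.

For the converse, node $i$ has no active edge with probability $(1-\rho)^{(n-1)T}\ge e^{-2D}$. This event is independent of the latent positions, and given it the data are independent of $X_i$. ∎

*Proof of Proposition 3.4.* For the indicator weights, (5) gives
$$
Q_{S^+}\succeq\kappa^2(B^-Q_SB^-+B^+Q_SB^+)\succeq\kappa^2\operatorname{avg}_tB_tQ_SB_t .
$$
By induction, $Q_S\succeq\kappa^{2|S|}G_S$, and so $PP^\top\succeq cI$.

Let $\bar P=\operatorname{avg}_iX_iZ(i)^\top$, and define $\bar P'$ likewise. Condition on the latent positions and messages. The matrices $\hat H_t$ are then independent, with means $H^\pm=\bar P^\top B^\pm\bar P'$ on the two segments. Their total variances are at most
$$
\sigma^2=\frac1{N^2\rho}\operatorname{avg}_i\|Z(i)\|^2\operatorname{avg}_j\|Z'(j)\|^2 .
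$$
Lemma C.1(b) gives $\mathbb E\sigma^2\le C/(m\delta^{2r})$. By Lemma C.1(a), the jump $g=\|H^+-H^-\|_F$ is at least $c\Delta$ outside an event of probability $C/(n\delta^r)$.

We may assume $\ell\le T$. By Chebyshev's inequality, $\|\hat H^\pm-H^\pm\|_F\le g/8$ except with conditional probability $C\sigma^2/(Tg^2)$. Suppose this holds and $\hat t=t^*+j$ with $j\ge\ell$. The average of $\hat H_t$ over $[t^*,\hat t)$ is then at least as close to $\hat H^-$ as to $\hat H^+$. It therefore deviates from $H^+$ by at least $3g/8$.

Doob's inequality on the ranges $2^k\ell\le j<2^{k+1}\ell$ bounds the conditional probability of any such deviation by $C\sigma^2/(\ell g^2)$. The case $\hat t<t^*$ is symmetric. Taking expectations proves the upper bound.

For the converse, take $B^+=B^-+\Delta vv^\top$ with $v\perp V_{r-1}$. Lemma D.2(a) uses only that the kernels stay in $[\kappa/2,1-\kappa/2]$, which holds for $\Delta\le h_0$. Change locations $\ell$ apart therefore have divergence at most $C\Delta^2(\ell m\delta^{2r}+1)$. This is bounded when $\ell\le1/(m\delta^{2r}\Delta^2)$, and the two-point bound applies. ∎
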